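# Sharp Bounds on the Ergodicity Coefficient after a Trust Region Update

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy improvement bound of Dai and Gluzman remains finite as the discount factor tends to one, but its constant is an ergodicity coefficient of the policy that has yet to be chosen. We determine exactly how large this coefficient can become in one statewise trust region update. The result holds for every discount factor and radius, and for a class of divergences that includes both Kullback–Leibler (KL) divergences. It takes the form of a data processing inequality. We also find the best constant in the policy improvement bound when only the current coefficient $\tau$ is known. For average rewards, KL radius $\delta$ and large $\tau$, this constant is asymptotic to $\tau\exp(1+\delta\tau)$, whereas the worst new coefficient is asymptotic to $\tau\exp(1+2\delta\tau)$. Finally, we show that the KL divergence gives the exact growth exponent for general statewise trust regions.

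## 1. Introduction

Kakade and Langford (2002) bounded the change in return caused by mixing a policy with a greedy one. Schulman et al. (2015) extended their bound to arbitrary pairs of policies and based trust region policy optimization (TRPO) on it. Their theory measures an update from $\pi$ to $\tilde\pi$ by the largest value of $\mathrm{KL}(\pi(\cdot|x)\|\tilde\pi(\cdot|x))$ over the states. Achiam et al. (2017) obtained a penalty that is averaged over the states visited by $\pi$. All of these penalties diverge as the discount factor $\gamma$ tends to one.

Dai and Gluzman (2021) replaced the factor $(1-\gamma)^{-1}$ by the ergodicity coefficient $\tau_1[D_\gamma^{\tilde\pi}]$ of a group inverse. This is Seneta's condition number (Seneta, 1991; Kirkland et al., 2008), and it has a finite limit at $\gamma=1$. However, it belongs to the *new* policy, and an update may lead from a well-conditioned chain to a badly conditioned one. Zhang and Ross (2021) avoid this dependence by maximizing Kemeny's constant over all policies. We ask a local question instead: if the current policy has coefficient $\tau$, how large can the coefficient $\tilde\tau$ of a policy in its trust region be?

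Standard perturbation theory treats changes of the transition matrix that are small in norm; see Rudolf and Schweizer (2018) and the survey by Rudolf et al. (2024). Combined with Pinsker's inequality, a norm argument controls $\tilde\tau$ only up to a KL radius of order $\tau^{-2}$. The closest work that we know to use relative entropy directly is Birrell et al. (2021, Corollary 4). They bound the perturbed mean of a given stopping time through its unperturbed cumulant generating function. Such path-space estimates suggest that the right radius is of order $\tau^{-1}$, but they do not determine the worst condition number.

This paper gives the exact answer. For average rewards it is the inequality

$$
\mathrm{KL}\left(\mathrm{Ber}\Big(\frac1{2\tau}\Big)\,\Big\|\,\mathrm{Ber}\Big(\frac1{2\tilde\tau}\Big)\right)\le\max_x \mathrm{KL}\big(\pi(\cdot|x)\,\|\,\tilde\pi(\cdot|x)\big),\tag{1}
$$

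with equality for symmetric two-state chains. Thus $1/(2\tau)$, which depends on the whole transition matrix, obeys the same data processing inequality as the probability of a one-step event. No reversibility or aperiodicity is needed.

We prove discounted versions of (1) for a class of $f$-divergences (Theorem 1 and Corollary 1). We then find the optimal policy improvement constant in terms of $\tau$ (Theorem 2), and the growth exponent for general trust regions (Theorem 3).

Two ideas drive the upper bounds. First, for every partition of the states into two sets, $\tau$ supplies a pair of drift inequalities, one on each set. Second, after a suitable convex change of scale, a drift inequality loses no more under the update than the bias of a single coin can lose.

## 2. Preliminaries

Let an MDP have a finite state space $\mathcal X$ with at least two states, a finite action space $\mathcal A$, rewards $r$ and initial distribution $\mu$. A stationary policy $\pi$ induces a transition matrix $P^\pi$. We allow $\gamma\in(0,1]$, where $\gamma=1$ stands for the long-run average reward. In that case each policy under discussion is assumed to have a single recurrent class.

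Measures are row vectors and functions are column vectors. We write $\mathbf 1$ for the constant function one, $\mathbf 1_B$ for an indicator, and $\mathrm{sp}(h)=\max h-\min h$. A row vector $\xi$ is *balanced* if $\xi\mathbf 1=0$. In that case $\xi w\le\frac12\|\xi\|_1$ for every $w:\mathcal X\to[0,1]$, with equality when $w$ is the indicator of $\{\xi>0\}$.

### 2.1. Returns and the ergodicity coefficient

As in Dai and Gluzman (2021), put $P^\pi_\gamma=\gamma P^\pi+(1-\gamma)\mathbf 1\mu$. Let $d^\pi_\gamma$ be its stationary distribution and $D^\pi_\gamma$ the group inverse of $I-P^\pi_\gamma$. The ergodicity coefficient is

$$
\tau_1[D^\pi_\gamma]=\max\{\|\xi D^\pi_\gamma\|_1:\ \xi\text{ balanced},\ \|\xi\|_1=1\}.
$$

We abbreviate $P^\pi,d^\pi_\gamma,D^\pi_\gamma,\tau_1[D^\pi_\gamma]$ to $P,d,D,\tau$. A tilde marks the same objects for a second policy $\tilde\pi$.

The normalized return is $\eta=\mathbb E_{x\sim d,\,a\sim\pi(\cdot|x)}[r(x,a)]$. Let $A^\pi_\gamma$ be the advantage function, defined through the Poisson equation when $\gamma=1$. Set

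$$
\bar A(x)=\mathbb E_{a\sim\tilde\pi(\cdot|x)}[A^\pi_\gamma(x,a)],\qquad \epsilon=\max_x|\bar A(x)|,\qquad \mathrm{TV}(x)=\tfrac12\|\tilde\pi(\cdot|x)-\pi(\cdot|x)\|_1 .
$$

The performance difference identity (Kakade and Langford, 2002; Zhang and Ross, 2021) states that

$$
\tilde\eta-\eta=\tilde d\bar A=\mathbb E_d[\bar A]+(\tilde d-d)\bar A.\tag{2}
$$

The group inverse satisfies $D\mathbf 1=0$ and $D(I-P^\pi_\gamma)=(I-P^\pi_\gamma)D=I-\mathbf 1d$ (Meyer, 1975). The extreme points of the balanced unit ball are halved differences of two point masses, so

$$
\tau=\max_{B\subseteq\mathcal X}\mathrm{sp}(D\mathbf 1_B).\tag{3}
$$

On balanced vectors, the maps $\xi\mapsto\xi D$ and $\nu\mapsto\nu(I-\gamma P)$ are mutually inverse. Hence

$$
\frac1\tau=\min_{\nu\ne0\text{ balanced}}\frac{\|\nu(I-\gamma P)\|_1}{\|\nu\|_1}.\tag{4}
$$

In particular $1-\gamma\le1/\tau\le1+\gamma$. We may therefore define the *switching probability* $\rho\in[0,1]$ of $\pi$ by

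$$
1/\tau=1-\gamma+2\gamma\rho.\tag{5}
$$

The name comes from the *two-state MDP*, which has states $0,1$ and actions "stay" and "switch". Write $(b_0,b_1)$ for the policy that switches with probability $b_i$ in state $i$. By (4), this policy has $\rho=(b_0+b_1)/2$.

### 2.2. Trust regions

Let $f$ be twice continuously differentiable on $(0,\infty)$, with $f''>0$ and $f(1)=f'(1)=0$. Its divergence is

$$
F(p\|\tilde p)=\sum_i\tilde p_i\,f(p_i/\tilde p_i),
$$

with the usual limiting conventions at zero. It is jointly convex and lower semicontinuous, and it does not increase when one Markov kernel is applied to both arguments (Liese and Vajda, 2006). For numbers $b,\beta\in[0,1]$, we write $F(b\|\beta)$ for the divergence between the Bernoulli laws with these means.

The trust region of radius $\delta>0$ consists of the policies $\tilde\pi$ with

$$
F\big(\pi(\cdot|x)\,\|\,\tilde\pi(\cdot|x)\big)\le\delta\quad\text{for all }x\in\mathcal X.\tag{6}
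$$

By data processing, (6) implies $F(P(x,\cdot)\|\tilde P(x,\cdot))\le\delta$ for all $x$.

We call $F$ *admissible* if $tf''(t)$ is nonincreasing. The following divergences are admissible.

| $F(p\Vert\tilde p)$ | $f''(t)$ |
|---|---|
| $\mathrm{KL}(p\Vert\tilde p)$ | $t^{-1}$ |
| $\sum_i(\sqrt{p_i}-\sqrt{\tilde p_i})^2$ | $t^{-3/2}/2$ |
| $\mathrm{KL}(\tilde p\Vert p)$ | $t^{-2}$ |
| Jensen–Shannon | $1/(2t(1+t))$ |
| $\sum_i(\tilde p_i-p_i)^2/p_i$ | $2t^{-3}$ |

The smallest bias to which a coin of bias $b$ can be moved within the trust region is

$$
\Psi(b)=\min\{\beta\in[0,1]:F(b\|\beta)\le\delta\}.
$$

We have $0\le\Psi(b)\le b$. The function $\Psi$ is convex and lower semicontinuous on $[0,1]$, and hence continuous.

## 3. Sharp Bounds in a Trust Region

We study bounds of the form

$$
\tilde\eta-\eta\ \ge\ \mathbb E_d[\bar A]-2\gamma\,C\,\epsilon\,\mathbb E_d[\mathrm{TV}].\tag{7}
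$$

For comparison, we first restate Theorem 1 and Corollary 1 of Dai and Gluzman (2021).

**Lemma 1.** *For any two policies of a unichain MDP, (7) holds with $C=\tilde\tau$.*

The triangle inequality in (4) gives $1/\tilde\tau\ge1/\tau-2\gamma\max_x\mathrm{TV}(x)$. In a KL trust region, Pinsker's inequality turns this into $1/\tilde\tau\ge1/\tau-\gamma\sqrt{2\delta}$. That estimate is void once $\delta\ge1/(2\gamma^2\tau^2)$.

The next three lemmas replace this argument. The first produces drift inequalities from $\tau$, the second transfers them to the new policy, and the third turns them back into a norm bound.

**Lemma 2.** *Let $B_0,B_1$ be a partition of $\mathcal X$ into nonempty sets. There are functions $v_0,v_1\ge0$ with $v_0+v_1=\mathbf 1$, and numbers $b_0,b_1\in[0,1]$ with $b_0+b_1=2\rho$, such that*

$$
\gamma Pv_i\ge v_i+\gamma b_i\quad\text{on }B_i,\qquad i=0,1.\tag{8}
$$

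**Proof of Lemma 2.** Let $h=D\mathbf 1_{B_1}$. Then $h-\gamma Ph$ differs from $\mathbf 1_{B_1}$ by a constant, so $h$ is not constant. By (3), $\sigma=\mathrm{sp}(h)$ lies in $(0,\tau]$.

Put $v_0=(h-\min h)/\sigma$ and $v_1=\mathbf 1-v_0$. For some real numbers $b_0,b_1$,

$$
v_i-\gamma Pv_i=\sigma^{-1}\mathbf 1_{B_{1-i}}-\gamma b_i,\qquad i=0,1.
$$

Evaluating at a zero of $v_i$ shows that $b_i\ge0$. Evaluating on $B_i$ gives (8) with equality and shows that $b_i\le1$.

Adding the two equations gives $1/\sigma=1-\gamma+\gamma(b_0+b_1)$. Thus $b_0+b_1\ge2\rho$ by (5). Decrease $b_0,b_1$, keeping them nonnegative, until their sum is $2\rho$. ∎

**Lemma 3.** *Let $F$ be admissible and $b\in[0,1]$. There is a convex function $\psi_b:[0,1]\to[0,1]$ with $\psi_b(0)=0$ and the following property. If $p,\tilde p$ are distributions on a finite set with $F(p\|\tilde p)\le\delta$, if $S$ is a $[0,1]$-valued function on that set, and if $s\ge0$, then*

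$$
\mathbb E_p[S]\ge s+b\quad\Longrightarrow\quad\mathbb E_{\tilde p}[\psi_b(S)]\ge\psi_b(s)+\Psi(b).
$$

**Proof of Lemma 3.** Write $\beta=\Psi(b)$. If $\beta=0$, take $\psi_b=0$. If $b=1$, take the identity function. The hypothesis then forces $s=0$ and $\mathbb E_p[S]=1$, and data processing gives $F(1\|\mathbb E_{\tilde p}[S])\le\delta$, as required.

In the remaining case, continuity gives $0<\beta<b<1$ and $F(b\|\beta)=\delta$. Put

$$
t_0=\frac{1-b}{1-\beta}<1<t_1=\frac b\beta .
$$

Let $U\ge0$ be the continuously differentiable convex function on $(0,\infty)$ that vanishes on $(0,t_0]$, satisfies $U''=f''$ on $(t_0,t_1)$, and is affine on $[t_1,\infty)$. Let $m=U'(t_1)>0$, and define

$$
\phi(s)=\max_{t>0}\{mst-U(t)\},\qquad s\in[0,1].\tag{9}
$$

The maximum is attained at the point of $[t_0,t_1]$ where $U'(t)=ms$. The function $\phi$ is convex and nondecreasing, with $\phi(0)=0$ and $\phi(1)=mt_1-U(t_1)>0$. We take $\psi_b=\phi/\phi(1)$.

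The difference $U-f$ is affine on $[t_0,t_1]$, and $\beta t_1+(1-\beta)t_0=1$. Therefore

$$
\delta=\beta f(t_1)+(1-\beta)f(t_0)-f(1)=\beta U(t_1)-U(1).
$$

Since $b=\beta t_1$, this gives

$$
mb-\delta=\beta\phi(1)+U(1).\tag{10}
$$

Fix $\kappa\ge1$. The function $t\mapsto\kappa f(t)-U(\kappa t)$ is continuously differentiable. Except at two points, its second derivative is at least $\kappa f''(t)-\kappa^2f''(\kappa t)$, which is nonnegative by admissibility. So this function is convex.

Suppose that $p,\tilde p$ are strictly positive, and let $L=p/\tilde p$. Since $\mathbb E_{\tilde p}[L]=1$, Jensen's inequality yields $\mathbb E_{\tilde p}[U(\kappa L)]\le U(\kappa)+\kappa\delta$. Taking $t=\kappa L$ in (9), we obtain

$$
\mathbb E_{\tilde p}[\phi(S)]\ge m\kappa\,\mathbb E_p[S]-U(\kappa)-\kappa\delta.\tag{11}
$$

For general $p,\tilde p$, mix both with the uniform distribution using the same small weight. This does not increase $F$, and (11) follows in the limit.

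The hypothesis, (10) and (11) now give, for every $\kappa\ge1$,

$$
\mathbb E_{\tilde p}[\phi(S)]\ge\big(ms\kappa-U(\kappa)\big)+\kappa\big(\beta\phi(1)+U(1)\big).
$$

Let $t$ attain the maximum defining $\phi(s)$. If $t\ge1$, choose $\kappa=t$. The right side is then at least $\phi(s)+\beta\phi(1)$. If $t<1$, choose $\kappa=1$. The right side is then $ms+\beta\phi(1)$, and $ms\ge mst-U(t)=\phi(s)$. In both cases, division by $\phi(1)$ finishes the proof. ∎

For $F=\mathrm{KL}$ the construction gives $\psi_b(s)=(\exp(ms)-1)/(\exp(m)-1)$, and (11) is a form of the Donsker–Varadhan inequality.

**Lemma 4.** *Let $B_0,B_1$ partition $\mathcal X$, and let $Q$ be a stochastic matrix. Suppose that $u_0,u_1\ge0$, that $u_0+u_1\le\mathbf 1$, and that $\gamma Qu_i\ge u_i+\gamma\beta_i$ on $B_i$ for $i=0,1$. If $\nu$ is balanced, nonpositive on $B_0$ and nonnegative on $B_1$, then*

$$
\|\nu(I-\gamma Q)\|_1\ge\big(1-\gamma+\gamma(\beta_0+\beta_1)\big)\|\nu\|_1 .
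$$

**Proof of Lemma 4.** Let $w$ equal $u_0$ on $B_0$ and $1-u_1$ on $B_1$. Then $0\le u_0\le w\le1-u_1\le1$ everywhere. It follows that

$$
\begin{aligned}
w-\gamma Qw&\le u_0-\gamma Qu_0\le-\gamma\beta_0&&\text{on }B_0,\\
w-\gamma Qw&\ge1-\gamma-u_1+\gamma Qu_1\ge1-\gamma+\gamma\beta_1&&\text{on }B_1.
\end{aligned}
$$

Since $\nu(B_1)=-\nu(B_0)=\frac12\|\nu\|_1$, we get

$$
\nu(I-\gamma Q)w\ge\tfrac12\|\nu\|_1\big(1-\gamma+\gamma(\beta_0+\beta_1)\big).
$$

The vector $\nu(I-\gamma Q)$ is balanced, so the left side is at most $\frac12\|\nu(I-\gamma Q)\|_1$. ∎

Together, these lemmas answer the question of the introduction.

**Theorem 1.** *Let $F$ be admissible, let $\gamma\in(0,1]$, and assume (6). Then $\tilde\rho\ge\Psi(\rho)$. Equivalently,*

$$
\tilde\tau\le W^*:=\frac1{1-\gamma+2\gamma\Psi(\rho)},
$$

*where $1/0=\infty$.*

**Proof of Theorem 1.** Let $\nu\ne0$ be balanced, and put $B_1=\{\nu>0\}$ and $B_0=\{\nu\le0\}$. Take $v_i,b_i$ from Lemma 2 and set $u_i=\psi_{b_i}\circ v_i$. Convexity gives $\psi_b(s)\le s$, so $u_0+u_1\le\mathbf 1$.

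For $x\in B_i$, apply Lemma 3 with $p=P(x,\cdot)$, $\tilde p=\tilde P(x,\cdot)$, $S=v_i$ and $s=v_i(x)/\gamma$. Its hypothesis is (8). We obtain

$$
\gamma\tilde Pu_i\ \ge\ \gamma\psi_{b_i}(v_i/\gamma)+\gamma\Psi(b_i)\ \ge\ u_i+\gamma\Psi(b_i)\quad\text{on }B_i.\tag{12}
$$

The second inequality uses convexity and $\psi_{b_i}(0)=0$.

Convexity of $\Psi$ gives $\Psi(b_0)+\Psi(b_1)\ge2\Psi(\rho)$. Lemma 4 with $Q=\tilde P$ therefore yields

$$
\|\nu(I-\gamma\tilde P)\|_1\ge\big(1-\gamma+2\gamma\Psi(\rho)\big)\|\nu\|_1 .
$$

The theorem follows from (4). ∎

**Corollary 1 (data processing).** *Suppose that $tf''(t)$ is nonincreasing and $t^2f''(t)$ is nondecreasing, as in the first four rows of the table. Then for any two policies and every $\gamma\in(0,1]$,*

$$
F(\rho\|\tilde\rho)\le\max_xF\big(\pi(\cdot|x)\,\|\,\tilde\pi(\cdot|x)\big).\tag{13}
$$

*In particular, (1) holds for $\gamma=1$, and for every $\gamma\in(0,1]$,*

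$$
\big|\tau^{-1/2}-\tilde\tau^{-1/2}\big|\le\sqrt{2\gamma}\,\max_x\big\|\sqrt{\pi(\cdot|x)}-\sqrt{\tilde\pi(\cdot|x)}\big\|_2 .
$$

**Proof of Corollary 1.** Let $\delta$ be the right side of (13). We may assume that $0<\delta<\infty$. If $\tilde\rho\le\rho$, then $\tilde\rho\in[\Psi(\rho),\rho]$ by Theorem 1, and convexity gives $F(\rho\|\tilde\rho)\le\delta$.

If $\tilde\rho>\rho$, exchange the policies and replace $f$ by $\hat f(t)=tf(1/t)$, which exchanges the arguments of $F$. The new divergence is admissible because $t\hat f''(t)=t^{-2}f''(1/t)$.

For the last claim, apply (13) to the second row of the table, where $F(\rho\|\tilde\rho)\ge(\sqrt\rho-\sqrt{\tilde\rho})^2$. Then use (5) and the fact that $z\mapsto(1-\gamma+2\gamma z^2)^{1/2}$ is $\sqrt{2\gamma}$-Lipschitz. ∎

If the action is taken to be the next state, Corollary 1 becomes a statement about any two unichain stochastic matrices.

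Lemma 1 and Theorem 1 give (7) with $C=W^*$. A smaller constant is available, because the update needs to be charged on only one side of the partition. Define $C^*$ by

$$
\frac1{C^*}=1-\gamma+\gamma\min\big\{b_0+\Psi(b_1):\ b_0,b_1\in[0,1],\ b_0+b_1=2\rho\big\}.\tag{14}
$$

Like $W^*$, it depends only on $f,\gamma,\delta$ and $\tau$. The properties of $\Psi$ give $\tau\le C^*\le W^*$.

**Theorem 2.** *Let $F$ be admissible and assume (6). If $C^*<\infty$, then*

$$
\|\tilde d-d\|_1\le2\gamma C^*\,\mathbb E_d[\mathrm{TV}],
$$

*and (7) holds with $C=C^*$.*

**Proof of Theorem 2.** We may assume that $\nu=\tilde d-d$ is nonzero. Define $B_i,v_i,b_i$ and $u_1$ as in the proof of Theorem 1, but put $u_0=v_0$. Let $Q$ have the rows of $P$ on $B_0$ and the rows of $\tilde P$ on $B_1$.

By (8) and (12), Lemma 4 applies with $\beta_0=b_0$ and $\beta_1=\Psi(b_1)$. Hence

$$
\|\nu\|_1\le C^*\|\nu(I-\gamma Q)\|_1 .
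$$

Let $d\wedge\tilde d$ be the entrywise minimum, so that $\nu^+=\tilde d-d\wedge\tilde d$ and $\nu^-=d-d\wedge\tilde d$. Stationarity gives $\tilde d(I-\gamma\tilde P)=(1-\gamma)\mu=d(I-\gamma P)$. Therefore

$$
\nu(I-\gamma Q)=\nu^+(I-\gamma\tilde P)-\nu^-(I-\gamma P)=\gamma\,(d\wedge\tilde d)(\tilde P-P).
$$

Since $\|\tilde P(x,\cdot)-P(x,\cdot)\|_1\le2\,\mathrm{TV}(x)$, the last vector has norm at most $2\gamma\,\mathbb E_d[\mathrm{TV}]$. This proves the first claim. The second follows from (2). ∎

Neither theorem can be improved.

**Lemma 5.** *Fix an admissible $F$, a discount factor $\gamma$, a radius $\delta$, and a value of $\tau$ for which $0<\rho<1$. Consider all MDPs and pairs of policies that have this value of $\tau$ and satisfy (6). The supremum of $\tilde\tau$ over this class is $W^*$. Every constant $C$ for which (7) holds throughout the class satisfies $C\ge C^*$.*

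**Proof of Lemma 5.** Use the two-state MDP. For the first claim, take $\pi=(\rho,\rho)$ and $\tilde\pi=(\beta,\beta)$, and let $\beta\downarrow\Psi(\rho)$.

For the second, take $\pi=(b_0,b_1)\in(0,1)^2$ with $b_0+b_1=2\rho$. Take $\tilde\pi=(\beta_0,\beta_1)$, where $\beta_1=\Psi(b_1)<b_1$ and $\beta_0>b_0$ is close enough to $b_0$ for (6) to hold. The balance equation for $\pi$ reads $d(1)/\tau=(1-\gamma)\mu(1)+\gamma b_0$. Subtracting it from the one for $\tilde\pi$ gives

$$
\tilde d(1)-d(1)=\gamma\tilde\tau\big[d(0)(\beta_0-b_0)+d(1)(b_1-\beta_1)\big]=\gamma\tilde\tau\,\mathbb E_d[\mathrm{TV}]>0 .
$$

The two policies differ in each state. We can therefore choose $r(x,\cdot)$ with mean $0$ under $\pi(\cdot|x)$ and mean $(-1)^x$ under $\tilde\pi(\cdot|x)$. Then $A^\pi_\gamma=r$, $\bar A(x)=(-1)^x$ and $\epsilon=1$.

By (2), inequality (7) now forces

$$
C\ge\tilde\tau=\big(1-\gamma+\gamma(\beta_0+\Psi(b_1))\big)^{-1}.
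$$

Let $\beta_0\downarrow b_0$, and then let $(b_0,b_1)$ approach a minimizer in (14). ∎

Some deterministic policies in this example, and in the example of Section 4, may have several recurrent classes. Adding a small probability of a uniform jump makes every policy ergodic and changes all quantities by arbitrarily little.

The constraint (6) cannot be replaced by its average under $d$. In the two-state MDP with $\gamma=1$, take $\pi=(b,1/2)$ and $\tilde\pi=(b,b)$, and let $b\downarrow0$. Then $\tau\le2$ and the average KL divergence tends to zero, while $\tilde\tau=1/(2b)\to\infty$.

## 4. Interpretation of the KL Radius

We now make $W^*$ and $C^*$ explicit for the divergence used by TRPO. We then show that this divergence also governs other trust regions. Put

$$
G(t)=\exp\big(t+\min\{1,\sqrt{2t}\}\big).
$$

**Corollary 2.** *For $F(p\|\tilde p)=\mathrm{KL}(p\|\tilde p)$ and every $\gamma\in(0,1]$,*

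$$
C^*\le\tau\,G(\gamma\delta\tau),\qquad W^*\le\tau\,G(2\gamma\delta\tau).
$$

*For $\gamma=1$, fixed $\delta$ and $\tau\to\infty$,*

$$
C^*\sim\tau\exp(1+\delta\tau),\qquad W^*\sim\tau\exp(1+2\delta\tau).
$$

**Proof of Corollary 2.** The function $k(b,\beta)=b\log(b/\beta)-b+\beta$ is nonnegative and vanishes on the diagonal. It is convex and positively homogeneous, and hence subadditive. Since $\mathrm{KL}(b\|\beta)=k(b,\beta)+k(1-b,1-\beta)$, we have $k(b,\Psi(b))\le\delta$. Subadditivity and the definitions of $C^*$ and $W^*$ give

$$
k(1/\tau,1/C^*)\le\gamma\delta,\qquad k(1/\tau,1/W^*)\le2\gamma\delta.
$$

In particular both constants are finite.

Put $t=\gamma\delta\tau$, $z=\log(C^*/\tau)\ge0$ and $y=1-\exp(-z)$. The first inequality reads $z-y\le t$. Also $z-y=-\log(1-y)-y\ge y^2/2$. Thus $z\le t+y\le t+\min\{1,\sqrt{2t}\}$. The same argument bounds $W^*$.

As $b\downarrow0$, the number $\beta=\Psi(b)\in(0,b)$ satisfies $\delta=b\log(b/\beta)-b+\beta+O(b^2)$. Hence $\beta/b\to0$ and $\Psi(b)\sim b\exp(-1-\delta/b)$. For $\gamma=1$ and $\tau\ge1$ we have $1/W^*=2\Psi(1/(2\tau))$ and $1/C^*\le\Psi(1/\tau)$. Together with the upper bound on $C^*$, these give the asymptotics. ∎

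A KL radius of order $1/\tau$ thus changes the coefficient by at most a constant factor. For example, with $\gamma=1$, $\delta=0.01$ and $\tau=50$, Corollary 2 gives $C^*<4.5\,\tau$. At this radius the estimate through Pinsker's inequality is already void for $\tau\ge7.1$.

The direction of the divergence matters. For $F(p\|\tilde p)=\mathrm{KL}(\tilde p\|p)$, we have $\Psi(b)=0$ exactly when $-\log(1-b)\le\delta$. For $\gamma=1$ and $\tau>1$ this gives two sharp thresholds:

$$
W^*<\infty\iff\delta<-\log\Big(1-\frac1{2\tau}\Big),\qquad C^*<\infty\iff\delta<-\log\Big(1-\frac1\tau\Big).
$$

Between them, the constant of Lemma 1 can be arbitrarily large, although (7) holds with a uniform finite constant.

To treat general trust regions, let $\gamma=1$ and let $\mathcal R$ be any set of pairs $(p,\tilde p)$ of strictly positive distributions on $\mathcal A$. Let $W_{\mathcal R}(T)$ be the supremum of $\tilde\tau$ over all finite MDPs with action set $\mathcal A$ and all pairs of policies such that $\tau\le T$ and $(\pi(\cdot|x),\tilde\pi(\cdot|x))\in\mathcal R$ for every $x$.

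**Theorem 3.** *If $K=\sup_{(p,\tilde p)\in\mathcal R}\mathrm{KL}(p\|\tilde p)$ is positive and finite, then*

$$
\lim_{T\to\infty}\frac{\log W_{\mathcal R}(T)}{2T}=K.
$$

In the lower bound, the MDP runs a repeated test of which policy is being played. The test is the one in Stein's lemma (Cover and Thomas, 2006). The reflected counter is modeled on the CUSUM procedure of Page (1954), whose delay and time to false alarm obey a similar exponential relation (Lorden, 1971).

**Proof of Theorem 3.** Corollary 2 gives $W_{\mathcal R}(T)\le T\exp(1+2KT)$.

For the lower bound, fix $(p,\tilde p)\in\mathcal R$ with $K_0=\mathrm{KL}(p\|\tilde p)>0$, and fix $0<\theta<\min\{1,K_0\}/2$. Define

$$
E=\big\{\omega\in\mathcal A^\ell:\ p^{\otimes\ell}(\omega)\ge\exp(\ell(K_0-\theta))\,\tilde p^{\otimes\ell}(\omega)\big\},
$$

and put $q=p^{\otimes\ell}(E)$ and $\tilde q=\tilde p^{\otimes\ell}(E)$. By the law of large numbers and the definition of $E$, we can fix $\ell$ so large that

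$$
q\ge1-\theta,\qquad2\tilde q\le\exp(-\ell(K_0-2\theta))<1.
$$

*The MDP.* Let $n\ge2$. A state is a pair $(j,\omega)$, where $j\in\mathbb Z/2n\mathbb Z$ is a level and $\omega$ is a word of fewer than $\ell$ actions. Each action is appended to the word. When the word reaches length $\ell$, it is erased and the level is updated:

- If the word lies in $E$, the level increases by one.
- Otherwise the level decreases by one, except at levels $0$ and $n$, where it stays unchanged.

Let $\pi(\cdot|x)=p$ and $\tilde\pi(\cdot|x)=\tilde p$ in every state. Both chains are irreducible. Call a state with the empty word a *base state*.

*Upper bound on $\tau$.* Under $\pi$, each block of $\ell$ steps raises the level by one with probability $q$, and otherwise lowers it by at most one. The mean time to advance from one base state to the next is therefore at most $\ell/(2q-1)$. If $H$ denotes mean hitting times, any two base states satisfy

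$$
H(x,y)+H(y,x)\le\frac{2n\ell}{1-2\theta}.
$$

For $B\subseteq\mathcal X$, let $h=D\mathbf 1_B$ and $c=d(B)$. The function $h-Ph=\mathbf 1_B-c$ takes values in $[-c,1-c]$. Optional stopping gives both $h(x)-h(y)\le(1-c)H(x,y)$ and $h(x)-h(y)\le cH(y,x)$. Averaging these with weights $c$ and $1-c$ yields

$$
h(x)-h(y)\le\tfrac14\big(H(x,y)+H(y,x)\big).
$$

Every state reaches a base state within $\ell$ steps. By optional stopping again, the other states raise the maximum of $h$ by at most $(1-c)\ell$ and lower its minimum by at most $c\ell$. Now (3) gives

$$
\tau\le\frac{n\ell}{2(1-2\theta)}+\ell.\tag{15}
$$

*Lower bound on $\tilde\tau$.* Let $B$ consist of the states with level in $\{0,\dots,n-1\}$. The symmetry $j\mapsto j+n$ gives $\tilde d(B)=1/2$. Let $z_j$ be the $\tilde d$-mass of the base state at level $j$. The stationary flow out of $B$ is $J=\tilde qz_{n-1}$.

For $0\le j\le n-2$, the flows into and out of the levels $j+1,\dots,n-1$ balance:

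$$
\tilde qz_j=(1-\tilde q)z_{j+1}+J.
$$

Thus $z_{j+1}\le2\tilde qz_j$. Since $z_0\le1/2$, we get $4J\le(2\tilde q)^n$.

Let $\tilde d_B$ equal $\tilde d$ on $B$ and zero elsewhere. The vector $\nu=2\tilde d_B-\tilde d$ is balanced and has norm one. The entries of $\tilde d_B(I-\tilde P)$ are the flows entering $B$, with a plus sign, and the flows leaving $B$, with a minus sign. Hence $\|\nu(I-\tilde P)\|_1=4J$, and (4) gives

$$
\tilde\tau\ge(2\tilde q)^{-n}\ge\exp\big(n\ell(K_0-2\theta)\big).\tag{16}
$$

Given a large $T$, choose the largest $n$ for which the right side of (15) is at most $T$. By (16),

$$
\liminf_{T\to\infty}\frac{\log W_{\mathcal R}(T)}{2T}\ge(1-2\theta)(K_0-2\theta).
$$

Let $\theta\downarrow0$ and take the supremum over $\mathcal R$. ∎

Two standard trust regions illustrate the theorem. Let $0<\alpha<1$ and $|\mathcal A|\ge2$.

- **Conservative policy iteration** imposes $\tilde p\ge(1-\alpha)p$. Here $K=-\log(1-\alpha)$, which is approached as $p$ tends to a point mass. Thus $W_{\mathcal R}(T)=(1-\alpha)^{-2T+o(T)}$.
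- **Proximal policy optimization** (Schulman et al., 2017) is motivated by the constraint $1-\alpha\le\tilde p/p\le1+\alpha$. By convexity of $-\log$, the divergence is largest when the ratio takes each extreme value with $p$-probability $1/2$. So $K=-\frac12\log(1-\alpha^2)$ and $W_{\mathcal R}(T)=(1-\alpha^2)^{-T+o(T)}$.

Theorem 3 also shows that the KL divergence, for which $tf''(t)$ is constant, lies on the boundary of the range of validity of Theorem 1.

**Corollary 3.** *Suppose that $tf''(t)$ is nondecreasing and not constant. Then (13) fails for some MDP and pair of policies with $\gamma=1$. So does the conclusion of Theorem 1, for a suitable $\delta$.*

**Proof of Corollary 3.** Let $c=\lim_{t\to\infty}tf''(t)\in(0,\infty]$. By l'Hôpital's rule, $f(t)/(t\log t)\to c$.

There are strictly positive distributions $p\ne\tilde p$ on two actions such that $\delta=F(p\|\tilde p)$ and $K=\mathrm{KL}(p\|\tilde p)$ satisfy $\delta<cK$. This is immediate if $c=\infty$. Otherwise, the function $c(t\log t-t+1)-f(t)$ is convex, vanishes with its derivative at $1$, and is not identically zero. It is therefore nonnegative, and positive at some $t^*\ne1$. It suffices to take $t^*$ as one of the two likelihood ratios.

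Theorem 3 with $\mathcal R=\{(p,\tilde p)\}$ gives examples with $\rho\ge1/(2T)$ and $\tilde\rho\le\exp(-2KT+o(T))$. Along them, $t=\rho/\tilde\rho\to\infty$ and $\rho\log t\ge K-o(1)$. Since $f\ge0$, for large $T$ we have

$$
F(\rho\|\tilde\rho)\ge\tilde\rho f(t)=(\rho\log t)\,\frac{f(t)}{t\log t}>\delta .
$$

So (13) fails. As $\tilde\rho<\rho$, this also forces $\tilde\rho<\Psi(\rho)$. ∎

For the power divergences, given by $f''(t)=t^{\lambda-2}$, the conclusion of Theorem 1 therefore holds for all MDPs and radii exactly when $\lambda\le1$. Exchanging the policies replaces $\lambda$ by $1-\lambda$. Hence the data processing inequality (13) holds for all MDPs exactly when $0\le\lambda\le1$, and the endpoints of this range are the two KL divergences.
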